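# Efficient estimation of the error distribution in a single-index model of growing dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the error distribution function in a single-index regression model whose dimension grows like $n^\alpha$. The unknown link function has Hölder smoothness $s$. For Gaussian covariates and sufficiently smooth, light-tailed errors, we show that the critical value of $\alpha$ is $1-1/(4s)$ for $1/4<s\le 1/2$, is $1/2$ for $1/2\le s\le1$, and is $1-1/(2s)$ for $s\ge1$. Below this value we construct an estimator that has a uniform stochastic expansion with the efficient influence function. Above it no estimator is uniformly root-$n$ consistent. The expansions hold for unknown, non-Gaussian covariate distributions under moment and continuity conditions. For $s>1$ they also require a bounded index density, an identifiability condition and a preliminary estimator of the index with some polynomial rate. In fixed dimension, our estimator avoids the loss of efficiency in the theorem of Koul, Müller and Schick, under weaker assumptions.

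*Key words and phrases.* Residual empirical distribution function; diverging dimension; bias reduction; minimax lower bound.

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ satisfying

$$Y=m(X)+\varepsilon,\qquad m(x)=\varrho(\theta_0^\top x).\tag{1.1}$$

Here $\theta_0$ is an unknown unit vector in $\mathbb R^p$, $p\ge2$, and $\varrho$ is an unknown link function. The error $\varepsilon$ is independent of $X$ and has mean zero, distribution function $F$ and density $f$. We write $S=\theta_0^\top X$ for the index and $G$ for the distribution of $X$. We seek an estimator $\hat{\mathbb F}_n$ with the expansion

$$\sup_{t\in\mathbb R}|\hat{\mathbb F}_n(t)-F(t)-\mathbb Z_n(t)|=o_p(n^{-1/2}),\tag{1.2}$$

where

$$\mathbb Z_n(t)=\frac1n\sum_{j=1}^n\big[\mathbf 1[\varepsilon_j\le t]-F(t)+f(t)\varepsilon_j\big].$$

The summand is the efficient influence function for $F(t)$.

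The closest earlier work is Koul, Müller and Schick (2017), abbreviated KMS. They treat fixed $p$ and a twice continuously differentiable link, and use only residuals whose index falls into a compact interval. If this interval has probability $p_0$, their asymptotic variance is the efficient one divided by $p_0$. They build on Müller, Schick and Wefelmeyer (2007), who obtain (1.2) for covariate densities bounded away from zero.

Results in growing dimension have concerned parametric regression functions. For linear models, Mammen (1996) shows that the residual empirical distribution function has a bias that dominates when $p^2/n\to\infty$. Chen and Lockhart (2001) obtain (1.2) if $p^3\log^2p/n\to0$. Tan, Guo and Zhu (2022) and Hu, Li and Xia (2026) expand weighted residual processes for $p$ up to $n^{1/3}$, apart from logarithms.

We ask how fast $p$ may grow when the link is unknown. Let $p$ be of order $n^\alpha$, and let $\varrho$ and $F$ have Hölder smoothness $s$ and $\beta$. Put

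$$\alpha_*(s)=\begin{cases}1-1/(4s),&0<s\le1/2,\\ 1/2,&1/2\le s\le1,\\ 1-1/(2s),&s\ge1.\end{cases}$$

For the Gaussian designs of Corollary 2.1 below, the critical exponent is

$$\min\{\alpha_*(s),\,1-1/\beta\}.\tag{1.3}$$

We prove this for $s>1$ and $\beta\ge3/2$, and for $1/4<s\le1$ and $\beta>\max\{2,4s/(4s-1)\}$.

EXAMPLE 1. Take $s=2$. Finite Fisher information, as assumed by KMS, gives $\beta=3/2$, and the critical dimension is then $n^{1/3}$. For $\beta\ge4$ it is $n^{3/4}$.

EXAMPLE 2. Take $\beta>2$. The critical dimension is $n^{1/2}$ both for Lipschitz links and for links that are only Hölder with exponent $1/2$.

Our estimator differs from that of KMS and has the following form. Split the sample into halves. From the first half compute a set $A\subset\mathbb R^p$ and $K=\lceil\beta\rceil-1$ conditionally independent fits $\hat m_1,\dots,\hat m_K$ of $m$. For a nonempty $B\subset\{1,\dots,K\}$, form the residuals $Y_j-|B|^{-1}\sum_{i\in B}\hat m_i(X_j)$ for those $j$ in the second half with $X_j\in A$. Center them at their mean, and let $\hat F_B$ be their empirical distribution function. Set

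$$\hat F=\sum_Bc_B\hat F_B,\qquad c_B=(-1)^{K-|B|}|B|^K/K!.\tag{1.4}$$

Repeat this with the halves interchanged. The average of the two results, weighted by the sizes of the halves, is $\hat{\mathbb F}_n$.

Several ingredients come from elsewhere.

- Interchanging halves goes back to Schick (1986).
- Formula (1.4) is a generalized jackknife, related to the extrapolation of Cook and Stefanski (1994).
- Inserting independent estimators into a Taylor polynomial is the device of Koltchinskii and Li (2023). They obtain the threshold $\alpha<1-1/\beta$ for known functionals of smoothness $\beta$ and survey its history.
- The role of $s=1/4$ is known from univariate variance estimation; see Shen, Gao, Witten and Han (2020).
- Our lower bound combines the hybrid argument of cryptography with Ingster's second moment method. It uses periodic links, whose computational aspects are studied by Song, Zadik and Bruna (2021).

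Section 2 describes the fits and states the results, and Section 3 gives an application to testing. Sections 4 and 5 analyze the fits for smooth and for rough links. Section 6 treats (1.4) for general fits. The theorems are proved in Sections 7 and 8.

## 2. Main Results

The quantities $p,\theta_0,\varrho,F,G$ may depend on $n$, but the constants in our conditions may not. The letters $c$ and $C$ denote positive constants.

For $s>0$ put $d=\lceil s\rceil-1$. Let $\|g\|_{s,I}$ be the maximum of the supremum norms of $g,g',\dots,g^{(d)}$ on $I$ and the Hölder constant of $g^{(d)}$ on $I$ with exponent $s-d$. For random variables, $\|\cdot\|_q$ is the $L_q$-norm. We write $\xi\prec a_n$ if $\|\xi\|_q=O(n^\eta a_n)$ for all $q\ge1$ and $\eta>0$, uniformly in any auxiliary parameters.

A *block* is a set of $\lfloor cn\rfloor$ observations from the first half. Each construction below uses a fixed number of disjoint blocks, so $c$ can be chosen small enough. Estimators are defined arbitrarily when a construction breaks down. Throughout we assume the following.

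(F) $E|\varepsilon|^3\le C$ and $\|F\|_{\beta,\mathbb R}\le C$ for some $\beta\ge3/2$.

For smooth links we use the following conditions, with $A_0=\{x:\|x\|\le p^{1/2}\log n\}$.

(X) The variables $(u^\top X)^2$, $\|u\|=1$, $n\ge1$, are uniformly integrable, and $\mathbf 1_{A_0}(X)u^\top X\prec1$ uniformly in unit vectors $u$.

(G) The index $S$ has a density bounded by $C$.

(R1) For some $s>1$ and some function $\Lambda\ge1$, we have $\|\varrho\|_{s,[-L,L]}\le\Lambda(L)<\infty$ for all $L$.

(R2) For some compact interval $I$ and all $v\perp\theta_0$,
$$E\big[\mathbf 1[S\in I]\varrho'(S)^2\operatorname{Var}(v^\top X\mid S)\big]\ge c\|v\|^2.$$

(T) For some $\zeta_0>0$, a unit vector $\tilde\theta$ with $\|\tilde\theta-\theta_0\|=O_p(n^{-\zeta_0})$ can be computed from one block.

Condition (X) holds if $p$ and $G$ are fixed and $E\|X\|^2<\infty$. It also holds if every moment of $u^\top X$ is uniformly bounded.

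We now define the *recursive smoother*. Let $p=O(n^\alpha)$ with $0\le\alpha<1$, and fix

$$0<\lambda<\zeta<\lambda_*=\min\{1/3,(1-\alpha)/2\},\qquad h=n^{-\lambda}.$$

Choose $L_n\to\infty$ with $L_n=o(\log n)$ and $\Lambda_n=\Lambda(L_n+1)\prec1$. For example, $L_n=\log\log n$ works if $\Lambda(L)\le \exp(CL^C)$ for large $L$.

*Step 1.* Compute a unit vector $\hat\theta$ with $\|\hat\theta-\theta_0\|=o_p(n^{-\zeta})$. Lemma 4.4 obtains one from (T).

*Step 2.* Call the intervals $I_j=[jh,(j+1)h)\subset[-L_n,L_n]$ cells. Retain $I_j$ if, in a new block, the proportion of observations with $X_i\in A_0$ and $\hat\theta^\top X_i\in I_j$ is at least $h/\log n$. Let $A$ be the set of $x\in A_0$ with $\hat\theta^\top x$ in a retained cell.

Let $\mathscr A$ be the space of functions that are polynomials of degree at most $d$ on each retained cell and vanish elsewhere. Give it the Lebesgue $L_2$-norm, and take derivatives cell by cell. Our parameters $\gamma=(a,v)$ range over the Euclidean space $\mathscr H=\mathscr A\times\hat\theta^\perp$.

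*Step 3.* From a new block, let $\tilde a\in\mathscr A$ be the least squares fit of $Y$ on $\hat\theta^\top X$, using the observations with $X\in A$. Define $\phi(x)\in\mathscr H$ by

$$\langle\phi(x),(a,v)\rangle=\mathbf 1_A(x)\big[a(\hat\theta^\top x)+\tilde a'(\hat\theta^\top x)v^\top x\big].$$

Let $\hat\Sigma$ be the average of $\phi(X_i)\otimes\phi(X_i)$ over a further block.

*Step 4.* For $\boldsymbol\gamma=(\gamma^0,\dots,\gamma^d)$ with $\gamma^i=(a^i,v^i)$, put

$$M(\boldsymbol\gamma)(x)=\mathbf 1_A(x)\sum_{l=0}^d\frac{(a^0)^{(l)}(\hat\theta^\top x)}{l!}\prod_{i=1}^l (v^i)^\top x .$$

This is affine in each $\gamma^i$. Start with $\hat\gamma_0=(\tilde a,0)$. Let $\hat{\boldsymbol\gamma}_k=(\hat\gamma_k^0,\dots,\hat\gamma_k^d)$ consist of $d+1$ copies of $\hat\gamma_k$, computed from disjoint blocks with the same outcome of Steps 1–3. Set

$$\hat\gamma_{k+1}=\hat\gamma_k^0+\hat\Sigma^{-1}\mathbb P\big[\phi(X)\{Y-M(\hat{\boldsymbol\gamma}_k)(X)\}\big],\tag{2.1}$$

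where $\mathbb P$ averages over a new block. Let $\tau=\max\{n^{-\zeta}/h,h^{s-1},h\}^{1/2}$, and fix $k_0$ with $\tau^{k_0}\le1/n$. The fit is $\hat m=M(\hat{\boldsymbol\gamma}_{k_0})$. In (1.4) we use $K$ copies of it, computed from disjoint blocks in Step 4.

**Theorem 2.1.** *Suppose (F), (X), (G), (R1), (R2) and (T) hold, and $p=O(n^\alpha)$ with $0\le\alpha<1$. Put $\kappa=\min\{\beta,2s\}$ and let $\nu<\kappa(1-\alpha)/2$. If $\lambda$ is close enough to $\lambda_*$, the estimator based on the recursive smoother satisfies*

$$\sup_{t\in\mathbb R}|\hat{\mathbb F}_n(t)-F(t)-\mathbb Z_n(t)|=o_p(n^{-1/2}+n^{-\nu}).$$

*In particular, it achieves (1.2) if $\alpha<1-1/\kappa$.*

Remark 2.1. The assumptions of KMS imply ours with $\alpha=0$, $s=2$ and $\beta=3/2$. Their rank condition gives (R2) for a large interval $I$, and finite Fisher information makes $f$ bounded and Hölder with exponent $1/2$. Thus, if $L_n$ grows slowly enough, we obtain their expansion with the weight replaced by one. We do not need Hellinger differentiability of the index densities, a lower bound on these densities, or a discretized root-$n$ consistent estimator of $\theta_0$.

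For rough links we dispense with (G), (R2) and (T), and assume the following instead.

(M) For each $q$, the moments $E|\varepsilon|^q$ and $E|u^\top X|^q$ are bounded uniformly in $n$ and in unit vectors $u$. Each $u^\top X$ has a continuous distribution function.

(R0) $|\varrho(0)|\le C$, and $|\varrho(x)-\varrho(y)|\le C|x-y|^s$ for $|x-y|\le1$.

Here the fit is a *regressogram*. Let $J=\lfloor n^\lambda\rfloor$, and let $\Theta_n$ be a $1/n$-net of the unit sphere with at most $(3n)^p$ points. For each $\theta\in\Theta_n$, cut $\mathbb R$ into $J$ cells at the $j/J$ sample quantiles of $\theta^\top X$ in a first block. In a second block, let $n_j(\theta)$ be the number of observations with $\theta^\top X_i$ in the $j$th cell, and let $\hat\sigma_j^2(\theta)$ be the unbiased sample variance of their responses. Let $\hat\theta$ minimize $\sum_jn_j(\theta)\hat\sigma^2_j(\theta)$ over $\Theta_n$. Take $A=\mathbb R^p$. For each of $K$ further blocks, let $\hat m_i(x)$ be the mean response of that block in the cell containing $\hat\theta^\top x$.

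**Theorem 2.2.** *Suppose (F), (M) and (R0) hold with $1/4<s\le1/2$ and $\beta>4s/(4s-1)$. Let $p=O(n^\alpha)$ with $0\le\alpha<1-1/(4s)$, and choose*

$$1/(4s)<\lambda<\min\{1-\alpha,1-1/\beta\}.$$

*Then the estimator based on the regressogram satisfies (1.2).*

For the converse, let $\mathscr P_n$ be the class of models (1.1) with the following properties:

- $X$ is standard normal;
- $\varrho(t)=t+\varrho_1(t)$ with $\|\varrho_1\|_{s,\mathbb R}\le1/2$;
- each of $\|F\|_{\beta,\mathbb R}$, $Ee^{|\varepsilon|/2}$ and the Fisher information of $f$ is at most $C_0$, a large constant depending on $\beta$.

**Theorem 2.3.** *Let $s>0$, $\beta\ge3/2$ and $p\asymp n^\alpha$ with $0<\alpha<1$. Suppose that*

(i) *$\nu>\beta(1-\alpha)/2$, or*

(ii) *$\nu>\max\{s,1\}(1-\alpha)$, or*

(iii) *$s\le1/2$ and $\nu>2s(2-\alpha)/(4s+1)$.*

*Then, with the infimum taken over all estimators,*

$$\liminf_{n\to\infty}\ \inf_{\tilde F}\ \sup_{P\in\mathscr P_n}P\Big(\sup_t|\tilde F(t)-F(t)|\ge n^{-\nu}\Big)\ge\frac12 .$$

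**Corollary 2.1.** *Let $p\asymp n^\alpha$ with $0<\alpha<1$. Assume either $s>1$ and $\beta\ge3/2$, or $1/4<s\le1$ and $\beta>\max\{2,4s/(4s-1)\}$. If $\alpha$ is smaller than (1.3), then (1.2) can be achieved uniformly over $\mathscr P_n$. If $\alpha$ is larger, no estimator is root-$n$ consistent uniformly over $\mathscr P_n$. In the latter case, for $s>1$, the supremum of the attainable rate exponents is $\min\{\beta/2,s\}(1-\alpha)$.*

PROOF. If $\alpha$ exceeds (1.3), Theorem 2.3 applies with some $\nu<1/2$. For the upper bounds, take any sequence of models in $\mathscr P_n$. If $s\le1$, Theorem 2.2 applies with $\min\{s,1/2\}$ in place of $s$.

If $s>1$, then (X), (G) and (R1) are clear, and (R2) follows from $\varrho'\ge1/2$. Moreover, $E[XY]=E[S\varrho(S)]\theta_0$ with $E[S\varrho(S)]\ge1/2$, and $E\|XY\|^2\le Cp$. Hence the normalized block average of $X_iY_i$, the estimator of Brillinger (1982), satisfies (T) with $\zeta_0=(1-\alpha)/2$. Theorem 2.1 now applies, and its exponent matches (i) and (ii). □

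We do not settle the case where $\alpha$ equals (1.3), nor the case $s\le1$ with smaller $\beta$. The tuning constants depend on the smoothness, and the search over $\Theta_n$ takes time exponential in $p$.

## 3. An application

Suppose that $F$ does not depend on $n$ and that one of our theorems yields (1.2). Then $n^{1/2}(\hat{\mathbb F}_n-F)$ converges weakly in the uniform metric to the centered Gaussian process with the covariance function of $\mathbf 1[\varepsilon\le t]+f(t)\varepsilon$. By Lemma 6.1 with $D=0$, the empirical distribution function $\mathbb F_n^c$ of the centered true errors has the same expansion.

Consider testing $F=F_0$. The statistic $n^{1/2}\sup_t|\hat{\mathbb F}_n(t)-F_0(t)|$ has the same null limit as the Kolmogorov–Smirnov statistic of a centered sample from $F_0$. Its critical values can therefore be simulated without reference to $p$, $\theta_0$, $\varrho$ or $G$. For normal $F_0$ and $s=2$, Theorem 2.1 justifies this for all $\alpha<3/4$.

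The estimator $\hat{\mathbb F}_n$ need not be monotone. Taking its running supremum and truncating to $[0,1]$ does not increase its uniform distance from $\mathbb F_n^c$. This gives a proper distribution function that still satisfies (1.2).

## 4. Properties of the Recursive Smoother

We use three facts about the relation $\prec$.

(P1) Bounds may be multiplied. If $\xi\prec a_n$, then $P(|\xi|>n^\eta a_n)=O(n^{-D})$ for all $\eta,D>0$.

(P2) If $\|g\|_2\prec a_n$, $g\prec n^Ca_n$ and $\xi\prec1$, then $\|g\xi\|_2\prec a_n$.

(P3) If $\|\xi\|_2\prec1$ and $\xi\prec n^{1/2}$, then $(\mathbb P-E)\xi\prec n^{-1/2}$.

The first follows from the inequalities of Hölder and Markov. For the second, split according to whether $|\xi|\le n^\eta$. The third follows from Rosenthal's inequality $\|(\mathbb P-E)\xi\|_q\le C_q(n^{-1/2}\|\xi\|_2+n^{1/q-1}\|\xi\|_q)$ with $q$ large.

In this section we assume (F), (X), (G), (R1) and (R2). Put

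$$r=n^{-\zeta},\qquad \delta=\big((p+1/h)/n\big)^{1/2},\qquad b=h^s+n^{-2/3}.$$

Then $\delta=O(n^{-\lambda_*})$ and $r+\delta+b=O(h\tau^2)$, and $\tau$ is a negative power of $n$.

We condition successively on the outcomes of Steps 1–3, each time restricting to an event whose probability tends to one. All bounds are uniform on these events. To begin, fix $\hat\theta$ with $\|\hat\theta-\theta_0\|\le r$. Write $T=\hat\theta^\top X$, and write $\mathbf 1_A$ for $\mathbf 1_A(X)$. Since $\mathbf 1_{A_0}(T-S)\prec r$, (P1) and (G) give, for every interval $U$,

$$P(X\in A_0,\,T\in U)\le C(|U|+h\tau).\tag{4.1}$$

**Lemma 4.1.** *With probability tending to one, $1-G(A)=o(1)$ and, for all $a\in\mathscr A$ and $l\le d$,*

$$\sup|a^{(l)}|\le Ch^{-l-1/2}\|a\|,\qquad \|\mathbf 1_Aa^{(l)}(T)\|_2\le Ch^{-l}\|a\|,\tag{4.2}$$

$$\|\mathbf 1_Aa(T)\|_2\ge c(\log n)^{-d-1/2}\|a\|.\tag{4.3}$$

PROOF. Let $\pi_j=P(X\in A_0,T\in I_j)$, so that $\pi_j\le Ch$. Since $nh\ge n^{2/3}$, Chernoff's bounds show that, with probability tending to one, all retained cells have $\pi_j\ge h/(2\log n)$ and all others have $\pi_j\le2h/\log n$. Then

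$$1-G(A)\le C/\log^2n+C/L_n^2+4L_n/\log n\to0.$$

Equivalence of norms on polynomials gives $\sup_{I_j}|a^{(l)}|\le Ch^{-l-1/2}\|a\mathbf 1_{I_j}\|$, and (4.2) follows.

By Remez's inequality, for $0<u<1$ the subset of $I_j$ on which $|a|<u\sup_{I_j}|a|$ has length at most $4hu^{1/d}$. It consists of at most $d+1$ intervals. Take $u=(c/\log n)^d$ with $c$ small. By (4.1), this subset contributes at most $h/(4\log n)$ to $\pi_j$. Hence a retained cell contributes at least $u^2h\sup_{I_j}|a|^2/(4\log n)$ to $E[\mathbf 1_Aa(T)^2]$. This proves (4.3). □

Put $c_0=\hat\theta^\top\theta_0$ and $v^*=\theta_0/c_0-\hat\theta$. Then $v^*\in\hat\theta^\perp$, $\|v^*\|\le2r$ and $1-c_0\le r^2$. On each retained cell, let $a^*$ be the Taylor polynomial of degree $d$ of $\varrho(c_0\,\cdot)$ at the left endpoint. Its derivatives are bounded by $C\Lambda_n$. Let $\gamma^*=(a^*,v^*)$ and $m^*=M(\gamma^*,\dots,\gamma^*)$.

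For $x\in A$, the value $m^*(x)$ is this Taylor polynomial evaluated at $\hat\theta^\top x+v^{*\top}x=\theta_0^\top x/c_0$. Therefore

$$e(x)=\mathbf 1_A(x)\{m(x)-m^*(x)\}\mathbf 1[|v^{*\top}x|\le h]$$

satisfies $\sup|e|\le C\Lambda_nh^s$.

With probability tending to one, every observation used after Step 2 that has $X_i\in A$ satisfies $|v^{*\top}X_i|\le h$ and $|\varepsilon_i|\le n^{1/3}\log n$. This follows from (P1) and (F). We may therefore assume that $m=m^*+e$ on $A$. In Steps 3 and 4 we may also replace $\varepsilon$ by $\varepsilon\mathbf 1[|\varepsilon|\le n^{1/3}\log n]$, whose mean $\mu_n$ is $O(n^{-2/3})$. We do both from now on.

Let $\Sigma=E[\phi(X)\otimes\phi(X)]$.

**Lemma 4.2.** *With probability tending to one, $\sup|\tilde a-a^*|\le h\tau$, and in operator norm*

$$\|\Sigma\|\prec1,\qquad\|\hat\Sigma^{-1}\|\prec1,\qquad\|\mathrm{Id}-\hat\Sigma^{-1}\Sigma\|\prec\tau.$$

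PROOF. Let $\psi_j$ be the vector of an orthonormal polynomial basis on a retained cell $I_j$, evaluated at $T$ and multiplied by $\mathbf 1_A\mathbf 1[T\in I_j]$. Then $\|\psi_j\|\le Ch^{-1/2}$ and $E\|\psi_j\|^2\le C$. The coefficient vector of $\tilde a-a^*$ on $I_j$ is

$$(\mathbb P\psi_j\psi_j^\top)^{-1}\,\mathbb P[\psi_j\{Y-a^*(T)\}].$$

By (P3), the matrix $\mathbb P\psi_j\psi_j^\top$ differs from its mean by $\prec(nh)^{-1/2}$, and (4.3) bounds the eigenvalues of the mean from below. Since $\mathbf 1_A\{m^*(X)-a^*(T)\}\prec r$, Hölder's inequality shows that the second factor has mean $\prec h^{1/2}(r+b)$. Its fluctuation is $\prec n^{-1/2}$ by (P3), because $h^{-1/2}n^{1/3}\le n^{1/2}$. A union bound over the cells gives $\sup|\tilde a-a^*|=O_p(n^\eta(r+b+\delta))$ for every $\eta>0$. This proves the first claim.

It follows that $\sup|\tilde a'-a^{*\prime}|\le C\tau$ and $\sup|\tilde a'|\le C\Lambda_n$. Hence $\|\Sigma\|\prec1$.

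To bound $\Sigma$ from below, take $\|(a,v)\|=1$ and put $N=\|\langle\phi(X),(a,v)\rangle\|_2$. Let $\mathcal E$ be the event that $X\in A$, $S\in I$, $|T-S|\le h\tau$, and $S$ and $T$ lie in the same cell. By (G) and Lemma 4.1, $P(\{S\in I\}\setminus\mathcal E)\to0$. On $\mathcal E$, (R1) gives $|\tilde a'(T)-\varrho'(S)|\le C\Lambda_n\tau$. As in (4.2), $\|\mathbf 1_{\mathcal E}\{a(T)-a(S)\}\|_2\le C\tau$. Thus

$$\|\mathbf 1_{\mathcal E}\{a(S)+\varrho'(S)v^\top X\}\|_2\le N+C\Lambda_n\tau.$$

Let $X'$ be a conditionally independent copy of $X$ given $S$, with corresponding event $\mathcal E'$. Taking differences removes $a(S)$ and gives

$$E\big[\mathbf 1_{\mathcal E\cap\mathcal E'}\varrho'(S)^2\{v^\top(X-X')\}^2\big]\le4(N+C\Lambda_n\tau)^2.$$

The derivative $\varrho'$ is uniformly bounded on $I$. By uniform integrability, replacing $\mathcal E\cap\mathcal E'$ by $\{S\in I\}$ changes the left side by $o(1)\|v\|^2$. The projection of $v$ onto $\theta_0^\perp$ has norm at least $(1-r)\|v\|$. So (R2) yields $\|v\|\le C(N+\Lambda_n\tau)$.

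By (4.3), $\|a\|\le C(\log n)^{d+1}(N+\Lambda_n\|v\|)$. Since $\|(a,v)\|=1$, we conclude that $N\ge c\Lambda_n^{-1}(\log n)^{-d-1}$. Hence $\|\Sigma^{-1}\|\prec1$.

Finally, $\sup\|\phi\|^2\le\rho$ for a number $\rho\prec n\delta^2$. The matrix Bernstein inequality (Tropp 2015, Section 1.6) gives

$$E\|\hat\Sigma-\Sigma\|\le C(\rho\|\Sigma\|\log n/n)^{1/2}+C\rho\log n/n\prec\delta.$$

Thus $\|\hat\Sigma-\Sigma\|\le\tau$ with probability tending to one, and the remaining claims follow. □

From now on Steps 1–3 are held fixed.

**Lemma 4.3.** *Let $R\ge1$. Consider non-random parameters within distance $Rh\tau$ of $\gamma^*$, and evaluate all functions at $X$.*

(a) *$M(\boldsymbol\gamma)-m^*\prec R^{d+1}$.*

(b) *If one component of $\boldsymbol\gamma$ is changed by an arbitrary $\chi\in\mathscr H$, the change in $M(\boldsymbol\gamma)$ has $L_2$-norm $\prec R^d\|\chi\|$.*

(c) *$\|M(\gamma,\dots,\gamma)-m^*-\langle\phi,\gamma-\gamma^*\rangle\|_2\prec\tau R^d\|\gamma-\gamma^*\|$.*

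PROOF. For $a\in\mathscr A$ and vectors $w_i$, let $\xi=\mathbf 1_Aa^{(l)}(T)\prod_{i\le l}w_i^\top X$. By (X), (4.2) and (P2),

$$\|\xi\|_2\prec\|a\|\prod_{i\le l}\frac{\|w_i\|}h,\qquad \xi\prec h^{-1/2}\|a\|\prod_{i\le l}\frac{\|w_i\|}h.\tag{4.4}$$

For $a=a^*$ we have the better bound $\xi\prec\prod_{i\le l}\|w_i\|$. Write $M(\boldsymbol\gamma)=M(a;\mathbf v)$ with $a=a^0$ and $\mathbf v=(v^1,\dots,v^d)$, and note that $\|v^i\|\le CRh\tau$. Then

$$M(\boldsymbol\gamma)-m^*=M(a-a^*;\mathbf v)+\{M(a^*;\mathbf v)-m^*\}.$$

These bounds give (a).

In (b), a change of $\gamma^0$ is covered by (4.4). For a change of $\gamma^i$ with $i\ge1$, the $l$th term changes only if $l\ge i$. The norm of this change is

$$\prec\|\chi\|\big\{h^{-1}\|a-a^*\|(R\tau)^{l-1}+(Rh\tau)^{l-1}\big\}.$$

In (c), the difference consists of three parts. The terms $l\ge1$ of $M(a-a^*;\mathbf v)$ have norm $\prec\tau R^d\|a-a^*\|$. The term $\mathbf 1_A(a^{*\prime}-\tilde a')(T)(v-v^*)^\top X$ has norm $\prec\tau\|v-v^*\|$. The terms $l\ge2$ of $M(a^*;\mathbf v)-m^*$ have norm $\prec h\tau R^d\|v-v^*\|$, by telescoping the products. □

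**Proposition 4.1.** *Let $\bar\gamma_k=E\hat\gamma_k$. For each fixed $k$, uniformly in unit vectors $u\in\mathscr H$,*

$$\|\bar\gamma_k-\gamma^*\|\prec h\tau^{k+1}+b,\qquad\langle u,\hat\gamma_k-\bar\gamma_k\rangle\prec n^{-1/2}.\tag{4.5}$$

*Consequently $\|\hat\gamma_k-\bar\gamma_k\|\prec\delta$.*

PROOF. The last statement follows from (4.5), because $\dim\mathscr H\prec n\delta^2$. For $k=0$, the vector $\hat\gamma_0$ is non-random, and (4.5) follows from Lemma 4.2.

Assume (4.5) for $k$. Then Lemma 4.3 applies to the copies $\hat\gamma_k^i$ with a random $R\prec1$. Define

$$\Psi(\boldsymbol\gamma)=\gamma^0+\hat\Sigma^{-1}E\big[\phi(X)\{Y-M(\boldsymbol\gamma)(X)\}\big].$$

This map is affine in each component, and the copies are independent. Hence we have the exact identity

$$\bar\gamma_{k+1}=\Psi(\bar\gamma_k,\dots,\bar\gamma_k).$$

Let $g_k$ be the difference in Lemma 4.3(c) at $\gamma=\bar\gamma_k$. The identity becomes

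$$\bar\gamma_{k+1}-\gamma^*=(\mathrm{Id}-\hat\Sigma^{-1}\Sigma)(\bar\gamma_k-\gamma^*)+\hat\Sigma^{-1}E[\phi\,(e+\mu_n-g_k)].$$

Since $\|E[\phi g]\|\le\|\Sigma\|^{1/2}\|g\|_2$, the right side has norm $\prec\tau\|\bar\gamma_k-\gamma^*\|+b$. This proves the first bound for $k+1$.

For the second bound, write $\hat\gamma_{k+1}-\bar\gamma_{k+1}$ as the sum of $\hat\gamma_{k+1}-\Psi(\hat{\boldsymbol\gamma}_k)$ and $\Psi(\hat{\boldsymbol\gamma}_k)-\bar\gamma_{k+1}$. Given $\hat{\boldsymbol\gamma}_k$, the inner product of the first term with $u$ is $(\mathbb P-E)\xi$, where

$$\xi=g\cdot\{\varepsilon+e+m^*-M(\hat{\boldsymbol\gamma}_k)\},\qquad g=\langle\hat\Sigma^{-1}u,\phi(X)\rangle.$$

Here $\|g\|_2\prec1$ and $g\prec h^{-1/2}\le n^{1/6}$. By independence of $\varepsilon$ and $X$, Lemma 4.3(a) and (P2), we have $\|\xi\|_2\prec R^{d+1}$ and $\xi\prec n^{1/2}R^{d+1}$, conditionally. So (P3) bounds this term by $\prec n^{-1/2}$.

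In the second term, replace the copies $\hat\gamma_k^i$ by $\bar\gamma_k$ one at a time. The $i$th increment of $\langle u,\Psi\rangle$ has the form $\langle u_i,\hat\gamma_k^i-\bar\gamma_k\rangle$. The vector $u_i$ depends only on the other copies, and $\|u_i\|\prec1$ by Lemma 4.3(b). The induction hypothesis, applied conditionally on $u_i$, finishes the proof. □

**Proposition 4.2.** *Let $\Delta=\mathbf 1_A(m-\hat m)$ and $\bar\Delta(x)=E\Delta(x)$, and let $X$ be independent of $\hat m$. Then, for each $q\ge1$ and uniformly in non-random $g\in L_2(G)$,*

$$\|\bar\Delta(X)\|_2\prec b,\qquad E|\Delta(X)|^q\prec\delta^q+b^{\min\{q,2\}},\qquad \operatorname{Var}\int\Delta g\,dG\prec\frac1n\int g^2dG.\tag{4.6}$$

PROOF. Omit the index $k_0$ and write $\bar\gamma=(\bar a,\bar v)$. By the choice of $k_0$, we have $\|\bar\gamma-\gamma^*\|\prec b$. Independence gives $E\hat m=M(\bar\gamma,\dots,\bar\gamma)$, so the first bound follows from Lemma 4.3(c). The third follows by the telescoping argument just used.

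For the second, write

$$\hat m-m^*=M(\hat a-\bar a;\hat{\mathbf v})+M(\bar a-a^*;\hat{\mathbf v})+\{M(a^*;\hat{\mathbf v})-m^*\}.$$

Given $X$, the map $a\mapsto a^{(l)}(T)$ is a linear functional of norm at most $Ch^{-l-1/2}$. Also $\mathbf 1_A(\hat v^i)^\top X\prec h$. By (4.5), the first term is therefore $\prec(nh)^{-1/2}\le\delta$. The third term is $\prec\delta+b$.

By (4.4), the second term has $L_2$-norm $\prec b$ and is $\prec h^{-1/2}b=O(1)$. Its $q$th absolute moment is thus $\prec b^{\min\{q,2\}}$, by (P2). Finally, $\sup|e|\prec b$. □

**Lemma 4.4.** *Under (T), for every $\zeta<\lambda_*$ a unit vector with error $o_p(n^{-\zeta})$ can be computed from a fixed number of blocks.*

PROOF. Suppose that $\hat\theta$ has this property for some $\zeta\in(0,\lambda_*)$. By (T), every $\zeta<\min\{\zeta_0,\lambda_*\}$ qualifies. Run Steps 2–4 with $\lambda=\zeta/\sqrt s$, and let $\hat v$ be the second component of $\hat\gamma_{k_0}$. Proposition 4.1 gives $\|\hat v-v^*\|\prec\delta+b$.

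Since $\hat\theta+v^*=\theta_0/c_0$, the normalization of $\hat\theta+\hat v$ has error $o_p(n^{-\zeta'})$ for every $\zeta'<\min\{\lambda_*,\sqrt s\,\zeta\}$. As $s>1$, finitely many repetitions reach any exponent below $\lambda_*$. □

## 5. Properties of the Regressogram

In this section the assumptions of Theorem 2.2 hold. They imply $p\log n=o(n/J)$ and $p\log n=o(J)$, and that every moment of $Y$ is bounded.

Let $n_1$ be the block size. The probability of a cell has a beta distribution. It lies in $[1/(2J),2/J]$ except with probability $2e^{-cn/J}$. Given this, the count of the cell in any later block lies in $[n_1/(4J),4n_1/J]$ except with probability $2e^{-cn/J}$. By a union bound, these statements hold for all cells and all $\theta\in\Theta_n$ with probability tending to one. We condition on the first block and work on this event.

For a function $g$, let $v_g(\theta)$ be the expected conditional variance of $g(X)$ given the cell of $\theta^\top X$.

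**Lemma 5.1.** *For every $\eta>0$, with probability tending to one,*

$$v_m(\hat\theta)\le n^{3\eta}\{J^{-2s}+(Jp)^{1/2}/n\}.$$

PROOF. Let $\mu=m\mathbf 1[|m|\le n^\eta]$. Then $E(m-\mu)^2(X)=O(n^{-D})$ for all $D$, so it suffices to bound $v_\mu(\hat\theta)$.

With probability tending to one, the response vector of the second block equals $\boldsymbol\mu+\mathbf e$ plus a constant. Here $\boldsymbol\mu=(\mu(X_i))$, and $\mathbf e$ consists of the errors truncated at $n^\eta$ and then centered.

Let $\Gamma_\theta$ be the matrix with entries $1/(n_j(\theta)-1)$ for distinct observations in the same cell $j$, and zeros elsewhere. Its operator norm is at most one, and its squared Frobenius norm is at most $2J$. The matrix $\mathrm{Id}-\Gamma_\theta$ annihilates constants and has eigenvalues in $[0,2]$. The criterion minimized by $\hat\theta$ equals

$$V_\theta+2\mathbf e^\top(\mathrm{Id}-\Gamma_\theta)\boldsymbol\mu-\mathbf e^\top\Gamma_\theta\mathbf e+\|\mathbf e\|^2,\qquad V_\theta=\boldsymbol\mu^\top(\mathrm{Id}-\Gamma_\theta)\boldsymbol\mu.$$

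Put $x=2p\log(3n)$ and condition on the covariates. Hoeffding's inequality and the Hanson–Wright inequality (Rudelson and Vershynin 2013) give, with probability at least $1-Ce^{-x}$,

$$|\mathbf e^\top(\mathrm{Id}-\Gamma_\theta)\boldsymbol\mu|\le Cn^\eta(xV_\theta)^{1/2},\qquad|\mathbf e^\top\Gamma_\theta\mathbf e|\le Cn^{2\eta}\{(Jx)^{1/2}+x\}.$$

Choose $\theta_*\in\Theta_n$ within $1/n$ of $\theta_0$. A union bound over $\Theta_n$ and the inequality $x\le J$ yield, with probability tending to one,

$$V_{\hat\theta}\le3V_{\theta_*}+Cn^{2\eta}(Jx)^{1/2}.\tag{5.1}$$

Next fix $\theta$ and condition only on the cell membership of each observation. Form $\lfloor n_j(\theta)/2\rfloor$ disjoint pairs within each cell, in the order of the sample. Then

$$V_\theta\ge\frac12\sum_{\text{pairs}}\{\mu(X_i)-\mu(X_{i'})\}^2.$$

The summands are independent and bounded by $4n^{2\eta}$, and the right side has mean at least $cn\,v_\mu(\theta)$. Chernoff's lower tail bound and a union bound show that, with probability tending to one,

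$$V_\theta\ge cn\,v_\mu(\theta)-Cn^{2\eta}x\quad\text{for all }\theta\in\Theta_n.\tag{5.2}$$

The conditional mean of $V_{\theta_*}$ is at most $Cn\,v_\mu(\theta_*)$. To bound this, let $w_j$ be the length of the intersection of the $j$th cell of $\theta_*$ with $[-n^\eta,n^\eta]$, so that $\sum_jw_j=2n^\eta$. Approximate $\mu(X)$ on this cell by a value of $\varrho$ on the intersection. The event $|\theta_*^\top X|>n^\eta$ contributes $O(n^{-D})$. By (R0), (M) and the concavity of $w\mapsto w^{2s}$,

$$v_\mu(\theta_*)\le Cn^{-2s}+\frac CJ\sum_j(w_j^{2s}+w_j^2)\le Cn^{2\eta}J^{-2s}.$$

Markov's inequality, (5.1) and (5.2) complete the proof. □

By the choice of $\lambda$, there is a $c_1>0$ such that $v_m(\hat\theta)\le b^2$ with probability tending to one, where now $b^2=n^{-1/2-c_1}$. Condition on the first two blocks and on the cell memberships in the remaining ones. The fits $\hat m_i$ are then independent.

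**Proposition 5.1.** *On an event whose probability tends to one, each $\Delta_i=m-\hat m_i$ conditionally satisfies (4.6) with this $b$ and with $\delta=(J/n)^{1/2}$.*

PROOF. The mean of $\hat m_i$ is the conditional expectation $\bar m$ of $m(X)$ given the cell. This gives the first bound. Since $m-\bar m\prec1$, (P2) also gives $E|m-\bar m|^q\prec b^{\min\{q,2\}}$.

On each cell, $\hat m_i-\bar m$ is an average of at least $cn/J$ independent centered responses. Apply the Marcinkiewicz–Zygmund inequality on each cell and average over the cells. This gives $E|(\hat m_i-\bar m)(X)|^q\le C_q\delta^qE|Y|^q$ for $q\ge2$, and the second bound follows.

The cell means are independent. By the Cauchy–Schwarz inequality, the variance in (4.6) is therefore at most $Cn^{-1}\max_j\operatorname{Var}(Y\mid\text{cell }j)\int g^2dG$. The maximum is at most $(2JE|Y|^{2q})^{1/q}$ for every $q\ge1$, and hence is $\prec1$. □

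## 6. Estimating the error distribution from independent fits

Write $\xi_j(t)=\mathbf 1[\varepsilon_j\le t]-F(t)+f(t)\varepsilon_j$, and $Qg=\int g\,dQ$.

**Lemma 6.1.** *Assume (F). Let $X_1,\dots,X_N$, $N\asymp n$, be independent with distribution $Q$ and independent of the errors. Let $D$ be a non-random function with $QD=0$ and $QD^2\to0$. Then the empirical distribution function of the variables $\varepsilon_j+D(X_j)$, centered at their sample mean, equals*

$$\int F(t-D)\,dQ+\frac1N\sum_{j=1}^N\xi_j(t)+o_p(n^{-1/2}),$$

*uniformly in $t$.*

PROOF. The sample mean is $\bar R=\bar\varepsilon+o_p(n^{-1/2})$, where $\bar\varepsilon=O_p(n^{-1/2})$ is the mean of the errors. Consider the functions

$$\mathbf 1[\varepsilon+D(X)\le t+u]-\mathbf 1[\varepsilon\le t],\qquad t\in\mathbb R,\ |u|\le n^{-1/4}.$$

Their second moments are less than $\sigma^2=C(n^{-1/4}+Q|D|)$, which tends to zero. As differences of indicators of half-lines, they have $L_2$-bracketing numbers at most $C\eta^{-4}$ at scale $\eta$, whatever $D$ is.

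By Lemma 19.36 of van der Vaart (1998), the expected supremum of their empirical process is at most

$$C\sigma\log^{1/2}(1/\sigma)+Cn^{-1/2}\log(1/\sigma)\to0.$$

With $H(t)=\int F(t-D)\,dQ$, the function in the lemma therefore equals

$$H(t+\bar R)+\frac1N\sum_j\{\mathbf 1[\varepsilon_j\le t]-F(t)\}+o_p(n^{-1/2}).$$

By (F), $|H'(t+u)-f(t)|\le C(|u|+Q|D|)^{1/2}$. Hence $H(t+\bar R)=H(t)+f(t)\bar\varepsilon+o_p(n^{-1/2})$ uniformly in $t$. □

**Proposition 6.1.** *Assume (F). Suppose that, conditionally on part of the information in the first half and on an event whose probability tends to one, the following hold. The set $A$ is fixed with $1-G(A)=o(1)$. The functions $\Delta_i=\mathbf 1_A(m-\hat m_i)$ are independent and satisfy (4.6), where $\delta$ and $b$ lie between two negative powers of $n$. Suppose the same holds with the halves interchanged. Then, for every $\eta>0$,*

$$\sup_t|\hat{\mathbb F}_n(t)-F(t)-\mathbb Z_n(t)|=o_p(n^{-1/2})+O_p\big(n^\eta(\delta^\beta+b^{\min\{\beta,2\}})\big).$$

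PROOF. For real $z_1,\dots,z_K$, let $\bar z_B$ be their average over $B$. For $0\le l\le K$ we have

$$\sum_Bc_B\bar z_B^{\,l}=\frac1{K!}\sum_\pi z_{\pi(1)}\cdots z_{\pi(l)},\tag{6.1}$$

where $\pi$ runs over the permutations of $\{1,\dots,K\}$. Indeed, $|B|^K\bar z_B^{\,l}$ is the sum of $z_{i_1}\cdots z_{i_l}$ over $(i_1,\dots,i_K)\in B^K$. Inclusion–exclusion removes every tuple that is not a permutation. In particular, $\sum_Bc_B=1$.

Let $Q$ be $G$ conditioned on $A$. Put $D_i=\Delta_i-Q\Delta_i$, and let $D_B$ be the average of the $D_i$ over $B$. By (4.6), $QD_B^2=o_p(1)$. Condition on the first half and on which observations in the second half have $X_j\in A$. Let $N$ be their number. Lemma 6.1 gives

$$\hat F(t)=\sum_Bc_B\int F(t-D_B)\,dQ+\frac1N\sum_{j:X_j\in A}\xi_j(t)+o_p(n^{-1/2}).\tag{6.2}$$

By Taylor's theorem and (6.1), the first term equals

$$F(t)+\sum_{l=2}^K\frac{(-1)^lF^{(l)}(t)}{l!\,K!}\sum_\pi Q(D_{\pi(1)}\cdots D_{\pi(l)})+O\Big(\sum_iQ|D_i|^\beta\Big),$$

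uniformly in $t$. The linear term vanishes because $QD_i=0$. The remainder has expectation $\prec\delta^\beta+b^{\min\{\beta,2\}}$ by (4.6).

Consider $U=Q(D_1\cdots D_l)$ with $l\ge2$, and put $\bar D_i=ED_i$. By (4.6) and Jensen's inequality, $\bar D_i\prec1$ and $Q\bar D_i^2\prec b^2$. Independence, Hölder's inequality and (P2) give

$$|EU|=|Q(\bar D_1\cdots\bar D_l)|\le\max_iQ|\bar D_i|^l\prec b^2.$$

With $g=D_2\cdots D_l$ we have $U=Q(\Delta_1(g-Qg))$. The conditional variance of $U$ given $D_2,\dots,D_l$ is therefore $\prec Qg^2/n$, and similarly for the other indices. The Efron–Stein inequality yields

$$\operatorname{Var}U\prec n^{-1}\max_iE\,Q|D_i|^{2l-2}\prec n^{-1}(\delta^2+b^2).$$

Thus $U=O_p(n^\eta b^2)+o_p(n^{-1/2})$, and the same holds for every permutation.

Finally, the selection $X_j\in A$ is independent of the errors and omits $o_p(n)$ observations. For a fixed set of $k$ indices, $E\sup_t|\sum_j\xi_j(t)|\le Ck^{1/2}$ by the Dvoretzky–Kiefer–Wolfowitz inequality and (F). So the average in (6.2) may be replaced by the average over the entire second half, at a cost of $o_p(n^{-1/2})$. Combining the two halves completes the proof. □

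## 7. Proofs of Theorems 2.1 and 2.2

For Theorem 2.1, Lemma 4.4 supplies Step 1. Lemma 4.1 and Proposition 4.2 verify the assumptions of Proposition 6.1, with

$$\delta^\beta+b^{\min\{\beta,2\}}\le C\big(n^{-\beta(1-\alpha)/2}+n^{-\beta(1-\lambda)/2}+n^{-\lambda s\min\{\beta,2\}}+n^{-1}\big).$$

The first exponent exceeds $\nu$. The second exceeds $1/2$, since $\lambda<1/3$ and $\beta\ge3/2$. As $\lambda\to\lambda_*$, the third tends to $\lambda_*s\min\{\beta,2\}$. If $\lambda_*=1/3$, this limit is at least $s/2>1/2$. Otherwise it is at least $\kappa(1-\alpha)/2>\nu$. Choosing $\lambda$ close to $\lambda_*$ and then $\eta$ small proves the theorem. □

For Theorem 2.2, apply Propositions 5.1 and 6.1. Here $\beta>2$, $b^2=n^{-1/2-c_1}$ and $\delta^\beta\le n^{-\beta(1-\lambda)/2}$, with $\beta(1-\lambda)>1$. The remainder is therefore $o_p(n^{-1/2})$. □

## 8. Proof of Theorem 2.3

Fix a small $\eta>0$ and put $\sigma=n^{-\eta}(p/n)^{1/2}$, so that $n\sigma^2=o(p)$. By the Varshamov–Gilbert bound (Tsybakov 2009, Lemma 2.9), there are at least $2^{(p-1)/8}$ unit vectors $u$ orthogonal to the first basis vector $e_1$ whose pairwise squared distances are at least $1/2$. Let $\mathcal T$ consist of the corresponding vectors

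$$\theta=(1-\sigma^2)^{1/2}e_1+\sigma u.$$

Then $\|\theta-e_1\|\le2\sigma$. For distinct $\theta,\theta'\in\mathcal T$, the conditional distribution of $\theta^\top X$ given $\theta'^\top X$ is normal with standard deviation in $[\sigma/2,1]$.

Let $f_0$ be the logistic density and $F_0$ its distribution function. We have $|f_0^{(l)}|\le C_lf_0$ and $f_0(y-z)\le e^{|z|}f_0(y)$.

Draw $\theta$ uniformly from $\mathcal T$ and, independently, an auxiliary parameter $\xi$. Let $q(y|t)$ and $q_\xi(y|t)$ be two conditional densities of $Y$ given $\theta^\top X=t$. Let $P^{(j)}$ be the marginal law of the data when the first $j$ responses follow $q_\xi$ and the others follow $q$.

**Lemma 8.1.** *Suppose the following hold.*

(a) *Both $q(y|t)$ and $q_\xi(y|t)$ are at most $Cf_0(y-t)$.*

(b) *For every normal variable $Z$ with standard deviation in $[\sigma/2,1]$, and all $y$ and $\xi$, we have $|E(q_\xi-q)(y|Z)|\le n^{-10}$.*

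(c) *There is a law $P_*$ with the following property. Given $\theta$, consider $n-1$ observations, of which any given number follow $q_\xi$ and the rest follow $q$, with $\xi$ integrated out. Their density $L_\theta$ with respect to $P_*$ satisfies $\int L_\theta^2\,dP_*\le e^{o(p)}$, uniformly.*

*Then $\|P^{(n)}-P^{(0)}\|_1\to0$.*

PROOF. Fix $j$, and let $W$ denote all observations except the $j$th. The law of $(\theta,\xi,W,X_j)$ is the same under $P^{(j)}$ and $P^{(j-1)}$. Hence

$$\|P^{(j)}-P^{(j-1)}\|_1=E\int|g(y)|\,dy,\qquad g(y)=E\big[(q_\xi-q)(y|\theta^\top X_j)\,\big|\,W,X_j\big].$$

Let $(\theta',\xi')$ be a conditionally independent copy of $(\theta,\xi)$ given $W$. Both pairs are independent of $X_j$, and

$$E\int g^2\,dy=E\int(q_\xi-q)(y|\theta^\top X_j)\,(q_{\xi'}-q)(y|\theta'^\top X_j)\,dy.$$

On $\{\theta\ne\theta'\}$, condition on both pairs and on $\theta'^\top X_j$, and use (b). On $\{\theta=\theta'\}$, use (a). This gives

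$$E\int g^2\,dy\le2n^{-10}+CP(\theta=\theta').$$

Let $\pi_\theta(W)$ be the posterior probability of $\theta$. Since $\sum_\theta\pi_\theta^2\le1$, the Cauchy–Schwarz inequality and (c) yield

$$P(\theta=\theta')=\frac1{|\mathcal T|}\sum_{\theta\in\mathcal T}\int\pi_\theta L_\theta\,dP_*\le|\mathcal T|^{-1/2}e^{o(p)}=o(n^{-10}).$$

Now use the Cauchy–Schwarz inequality on $|y|\le n$, and (a) on $|y|>n$. We obtain $E\int|g|\,dy=O(n^{-2})$ uniformly in $j$. Summing over $j$ proves the lemma. □

In each case below, $P^{(0)}$ and $P^{(n)}$ are mixtures of models in $\mathscr P_n$. The error distribution is constant within each mixture, and the two error distribution functions are more than $2n^{-\nu}$ apart if $\eta$ is small. By Lemma 8.1, the error probabilities of any test between the mixtures sum to at least $1-o(1)$. The theorem then follows.

*Case (i).* Let $\omega=n^\eta/\sigma$ and fix an integer $l>10/\eta$. Let $\psi$ be the $l$th derivative of a nonzero smooth function supported in $[-1,1]$, scaled so that $\|\psi\|_{\beta,\mathbb R}\le1$ and $|\psi''|\le1$. Put

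$$F_1(y)=F_0(y)+\omega^{-\beta}\psi(\omega y).$$

For large $n$, its derivative $f_1$ is a density between $f_0/2$ and $2f_0$. It has mean zero because $\int\psi=0$. Moreover, $\|F_1\|_{\beta,\mathbb R}\le C$, and the Fisher information is at most $C+C\omega^{3-2\beta}\le C$, with constants not depending on $\eta$.

Take $q(y|t)=f_0(y-t)$ and $q_\xi(y|t)=f_1(y-t)$, with no auxiliary parameter. Then (a) holds. Integration by parts bounds the expectation in (b) by $C(\omega\sigma)^{-l}=Cn^{-l\eta}$.

For (c), let the observations under $P_*$ be independent, with $Y-e_1^\top X$ independent of $X$ and distributed according to $f_0$. Put $z=(\theta-e_1)^\top X$, a centered normal variable with variance at most $4\sigma^2$. The $\chi^2$-divergence of one observation is at most

$$CE\big[(e^{|z|}-1)^2+e^{|z|}\omega^{1-2\beta}\big]\le C\sigma^2,$$

because $\beta\ge3/2$. So (c) holds. Finally, $\sup|F_1-F_0|\asymp\omega^{-\beta}=n^{-\beta(1-\alpha)/2-O(\eta)}$.

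*Cases (ii) and (iii).* Let $J\ge1/\sigma$ be a number to be chosen, and put $\omega=n^\eta J$ and $b=n^{-\eta}\omega^{-s}$. Let $\chi$ be a smooth function that equals one on $[0,1]$ and is supported in $[-1,2]$. With $\xi_k$, $k\in\mathbb Z$, independent and uniform on $[0,2\pi]$, set

$$\Phi_\xi(t)=\sum_k\xi_k\chi(Jt-k),\qquad\varrho_\xi(t)=t+b\cos(\omega t+\Phi_\xi(t)).$$

Since $|\Phi_\xi^{(l)}|\le C_lJ^l$, the oscillating term has $\|\cdot\|_{s,\mathbb R}$-norm $O(b\omega^s)=o(1)$.

Let $f_2(y)=Ef_0(y-b\cos U)$, with $U$ uniform on $[0,2\pi]$, and let $F_2$ be its distribution function. Take

$$q_\xi(y|t)=f_0(y-\varrho_\xi(t)),\qquad q(y|t)=f_2(y-t).$$

Both models belong to $\mathscr P_n$ for large $n$, and (a) holds. Their error distribution functions satisfy

$$F_2(1)-F_0(1)=b^2f_0'(1)/4+O(b^3),\qquad f_0'(1)\ne0.$$

For each $t$, the phase $\Phi_\xi(t)$ is uniform modulo $2\pi$. Hence $q$ is the average of $q_\xi$ over $\xi$.

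To verify (b), expand $u\mapsto f_0(x-b\cos u)$ in a Fourier series with coefficients $H_k(x)$. Then $H_0=f_2$, $|H_k^{(l)}|\le C_lk^{-2}$ for $k\ne0$, and

$$(q_\xi-q)(y|t)=\sum_{k\ne0}H_k(y-t)e^{ik(\omega t+\Phi_\xi(t))}.$$

We have $\omega+\Phi'_\xi\ge\omega/2$, and the $l$th derivative of $1/(\omega+\Phi_\xi')$ is at most $C_lJ^l/\omega$ in absolute value. The $l$th derivative of the density of $Z$ has $L_1$-norm at most $C_lJ^l$. Integrating by parts $l$ times bounds the expectation in (b) by $C_l(J/\omega)^l=C_ln^{-l\eta}$. This gives (b) for large $l$.

For (c), define $P_*$ as in Case (i), with $f_2$ in place of $f_0$, and let $E_*$ denote its expectation. The likelihood ratios $\ell$ and $\ell_\xi$ of one observation under $q$ and $q_\xi$ satisfy

$$|\ell-1|\le e^{|z|}-1,\qquad|\ell_\xi-1|\le\Omega=e^{|z|+2b}-1.$$

For independent $\xi$ and $\xi'$, put $V=E_*[(\ell_\xi-1)(\ell_{\xi'}-1)]$. If $k$ of the observations follow $q_\xi$, then

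$$\int L_\theta^2\,dP_*=(E_*\ell^2)^{n-1-k}E(1+V)^k\le e^{Cn\sigma^2}Ee^{kV}.$$

If $b\le\sigma$, then $|V|\le C\sigma^2$, and (c) follows.

Suppose $b>\sigma$. Since $\ell$ is the average of $\ell_\xi$, we have $EV=E_*\ell^2-1\le C\sigma^2$. Changing $\xi_i$ or $\xi_i'$ changes $V$ by at most $d_i=2E[\Omega^2\mathbf 1_{\mathcal E_i}]$, where $\mathcal E_i=\{J\theta^\top X\in[i-1,i+2]\}$. These events have probability at most $C/J$ and bounded overlap. By the Cauchy–Schwarz inequality,

$$\sum_id_i^2\le CJ^{-1}E\Omega^4\le Cb^4/J.$$

The bounded differences inequality (McDiarmid 1989) gives $Ee^{kV}\le\exp(Cn\sigma^2+Cn^2b^4/J)$. Thus (c) holds whenever $b\le\sigma$ or $n^2b^4/J=o(p)$.

In Case (ii), take $J=\sigma^{-1/\min\{s,1\}}$. Then $b\le\sigma$, and

$$b^2=n^{-\max\{s,1\}(1-\alpha)-O(\eta)}.$$

In Case (iii), take $J=(n^2/p)^{1/(4s+1)}$. This exceeds $1/\sigma$ for small $\eta$, because $s\le1/2$. Then $n^2b^4/J\le n^{-4\eta}p$, and

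$$b^2=n^{-2s(2-\alpha)/(4s+1)-O(\eta)}.$$

In both cases $|F_2(1)-F_0(1)|>2n^{-\nu}$ for small $\eta$ and large $n$. This completes the proof. □
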